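# Undecidability of Linear Regularity, the SECQ and the Strong CHIP for Time-Invariant Linear Inequalities with One Initial Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the infinite system $Px_t+Qx_{t+1}\le 0$ $(t\ge0)$ in a sequence space, together with one further inequality on $x_0$. For one fixed pair of integer matrices $P,Q$, no algorithm can decide from the added inequality whether the system is linearly regular in the supremum norm, or whether the Hoffman constants of its finite sections are bounded. The SECQ and the strong CHIP are likewise undecidable for the pair formed by the time-invariant cone and the added half-space. The proofs rest on a characterization: the coordinate sections of viability kernels of rational polytopes are exactly the bounded solution sets of computable systems of linear inequalities. For systems periodic over $\mathbb Z^2$, boundedness of the Hoffman constants is undecidable without any added inequality.

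**Key words:** System of closed convex sets, linear regularity, strong conical hull intersection property, Hoffman constant, undecidability.

**AMS(MOS) Subject Classifications.** Primary, 90C34, 03D35; Secondary, 90C05, 52A05.

## 1 Introduction

Two properties of a system of closed convex sets are used constantly in optimization. Linear regularity [2] says that a point close to each set is proportionately close to the intersection. The strong conical hull intersection property (the strong CHIP) [10] says that every normal to the intersection is a sum of normals to the sets. Their relationship is studied in [3]. Li, Ng and Pong [18] connected them through the sum of epigraphs constraint qualification (the SECQ), and showed how to verify it for an infinite system by looking at finite subfamilies.

**Theorem 1.1** ([18, Corollary 5.1])**.** *Let $I$ be a compact metric space and let $D$, $C_i$ $(i\in I)$ be closed convex sets containing the origin in a normed space. Suppose that*

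**(a)** *$D$ has finite dimension $m$;*

**(b)** *the map $i\mapsto(\operatorname{span}D)\cap C_i$ is lower semicontinuous;*

**(c)** *any $m+1$ or fewer of the sets $C_i$ have a common interior point in $D$.*

*Then $\{D,C_i:i\in I\}$ satisfies the SECQ.*

Condition **(a)** confines this test to finitely many unknowns, as is also the case for the formulas for Hoffman constants in [8]. The dual characterizations of linear regularity in [18, 23] hold in Banach spaces, but they involve the normal cones of the whole intersection. One would like a test that works from the data when both the unknowns and the constraints are infinite in number.

The first case to try is the time-invariant system

$$\langle r,x_0\rangle\ge0,\qquad Px_t+Qx_{t+1}\le0\quad(t=0,1,2,\dots),\tag{1.1}$$

where $x_t\in\mathbb R^d$. Systems of this shape occur in multistage linear programming and constrained linear control. Each finite section has an error bound by Hoffman's theorem [14], and the question is whether that bound survives as the horizon grows. For Toeplitz *equations*, uniform invertibility of the finite sections can be read from factorizations of the symbol [7]. We show that for (1.1) there is no test of any kind.

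Let $D$ be the half-space defined by the first inequality in (1.1), and $K$ the cone defined by the others.

**Theorem 1.2.** *There exist integer matrices $P,Q$ and a non-recursive set $\mathcal M$ of positive integers with the following property. Let $M$ be a positive integer and put $r=(M,1,0,\dots,0,M^2)$. Then every finite subsystem of (1.1) has an interior point, and each of the following statements holds if and only if $M\in\mathcal M$.*

**(a)** *The system of half-spaces (1.1) is linearly regular in $c_0$ (or in $\ell_\infty$).*

**(b)** *The Hoffman constants of the finite sections of (1.1) are bounded.*

**(c)** *The pair $\{K,D\}$ is linearly regular.*

**(d)** *The pair $\{K,D\}$ satisfies the SECQ.*

**(e)** *The pair $\{K,D\}$ has the strong CHIP.*

*In **(b)** any $p$-norm may be used, and in **(c)**–**(e)** the space may be $c_0$ or any $\ell_p$, $1\le p\le\infty$.*

The obstacle to such a result is convexity. Piecewise affine maps can simulate machines [6, 22], but a convex system also admits every mixture of computations. For linear control systems, reachability was shown in [12] to be undecidable with nonconvex control sets, while for convex polytopes only hardness relative to the Skolem and Positivity problems was obtained there. For loops given by linear constraints (see [4]), termination has recently been proved undecidable over the integers [17, 24]. Integrality is not available here.

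In section 3 we remove this obstacle by adjoining to a linear program its dual and the condition that the duality gap be zero. This forces real variables to follow a nonlinear recursion exactly, for all time. The outcome is a complete description of the sets that time-invariant linear constraints in bounded variables can define (Theorem 3.1). As far as we know, that description is new, and so is the resulting undecidability of infinite-horizon feasibility over the reals.

Several of the ingredients are classical. Linear programs can evaluate finite circuits [11], and we use the splitting of variables from disjunctive programming [1]. Placing test points on a parabola is a device used by Monniaux [20] for polyhedral invariants. The form of our results is modelled on [13], which characterizes the entropies of tiling systems, and on the undecidability of the spectral gap [9].

In section 4 we prove Theorem 1.2, and deduce that boundedness of the Hoffman constants of block tridiagonal Toeplitz matrices is undecidable. In section 5 we show that, in the plane, undecidability for Hoffman constants needs neither an initial inequality nor a boundary.

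## 2 Notations and preliminary results

Inequalities between vectors and the positive part $x_+$ are understood coordinatewise, and $\mathbf 1$ is the vector of ones. All $p$-norms are taken over all scalar coordinates. The space $X$ is either $\ell_p$ $(1\le p\le\infty)$ or $c_0$, and consists of sequences $x=(x_t)_{t\ge0}$ in $\mathbb R^d$. For $X=c_0$ we put $p=\infty$. We write $d_C$, $\sigma_C$ and $N_C(x)$ for the distance function, the support function and the normal cone of a closed convex set $C$.

**Definition 2.1.** *A system $\{C_i:i\in I\}$ of closed convex sets with intersection $C\ne\emptyset$*

**(a)** *is linearly regular if $d_C\le\gamma\sup_i d_{C_i}$ for some $\gamma>0$;*

**(b)** *satisfies the SECQ if $\operatorname{epi}\sigma_C=\sum_i\operatorname{epi}\sigma_{C_i}$;*

**(c)** *has the strong CHIP if $N_C(x)=\sum_iN_{C_i}(x)$ for all $x\in C$.*

As in [18], only finitely many nonzero terms are allowed in these sums.

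**Proposition 2.1** ([18, Theorems 4.4 and 3.1])**.** *For a finite system in a normed space, linear regularity implies the SECQ, and the SECQ implies the strong CHIP.*

The *Hoffman constant* $H_p(B)$ of a finite matrix $B$ is the least $\gamma$ such that

$$\min\{\|x-x'\|_p:Bx'\le b\}\le\gamma\,\|(Bx-b)_+\|_p$$

for all $x$ and all $b$ for which $Bx'\le b$ is solvable. It is finite [14]. It does not decrease when rows are added, since the new rows may be given large right-hand sides. We use the following case of a formula in [21], in which $B_J$ consists of the rows with indices in $J$.

**Proposition 2.2.** *$H_\infty(B)$ is the maximum of $\min\{\|h\|_\infty:B_Jh\le-\mathbf 1\}$ over the sets $J$ for which $B_Jx<0$ is solvable.*

**Definition 2.2.** *Let $\Pi\subseteq\mathbb R^l\times\mathbb R^l$ be a polytope. A path is a finite or infinite sequence $\xi_0,\xi_1,\dots$ with $(\xi_t,\xi_{t+1})\in\Pi$ at every step. The viability kernel $V(\Pi)$ is the set of starting points of infinite paths.*

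Polytopes are bounded. By compactness, therefore,

$$\xi\in V(\Pi)\iff\text{paths of every finite length start at }\xi.\tag{2.1}$$

A *computable system* in $\mathbb R^k$ is a sequence of inequalities $\langle a,v\rangle\le\beta$ with integer coefficients that is generated by an algorithm.

A *counter machine* has finitely many states and finitely many counters with values in $\{0,1,2,\dots\}$. Each state $j$ refers to one counter $\kappa(j)$ and is of one of two kinds.

- An *increment state* adds one to its counter and passes to a state $j^+$.
- A *test state* passes to a state $j^0$ if its counter is zero. Otherwise it subtracts one and passes to $j^+$.

These machines compute all recursive functions [19]. Hence every computable sequence over a finite alphabet is *printed* by a machine, in the following sense. Some states carry letters, the machine runs forever from state $1$ with zero counters, and the letters met along the run form the given sequence. We may assume that state $1$ is an increment state.

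## 3 Viability kernels and computable systems

The first lemma shows that linear constraints can enforce a nonlinear recursion.

**Lemma 3.1.** *Let $W$ be an $N\times N$ matrix whose columns have $1$-norm at most $1/4$, and fix $z_0\in\mathbb R^N$. Consider the following linear system in $z_{t+1},\mu_t\in\mathbb R^N$ and $g_t\in\mathbb R$, where $t\ge0$:*

$$z_{t+1}\ge0,\qquad z_{t+1}\ge Wz_t,\tag{3.1}$$

$$0\le\mu_t\le2\cdot\mathbf 1,\qquad \mu_t\le\mathbf 1+W^T\mu_{t+1},\tag{3.2}$$

$$g_{t+1}=g_t-\langle\mathbf 1,z_{t+1}\rangle,\qquad g_{t+1}\ge0,\tag{3.3}$$

$$g_0=\langle\mu_0,Wz_0\rangle.\tag{3.4}$$

*Then the following statements are true.*

**(a)** *Every solution satisfies $z_{t+1}=(Wz_t)_+$ for all $t$.*

**(b)** *There is a solution with $\|z_t\|_1\le\|z_0\|_1$ and $0\le g_t\le\|z_0\|_1$ for all $t$.*

*Proof.* Put $s_t=z_{t+1}-Wz_t$ and $\nu_t=\mathbf 1+W^T\mu_{t+1}-\mu_t$. Expanding gives

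$$\langle\mu_t,s_t\rangle+\langle\nu_t,z_{t+1}\rangle=\langle\mathbf 1,z_{t+1}\rangle+\langle\mu_{t+1},Wz_{t+1}\rangle-\langle\mu_t,Wz_t\rangle .$$

Hence, whenever the equations in (3.3) and (3.4) hold,

$$\sum_{t<n}\big(\langle\mu_t,s_t\rangle+\langle\nu_t,z_{t+1}\rangle\big)=\langle\mu_n,Wz_n\rangle-g_n.\tag{3.5}$$

Note also that

$$\tfrac12\mathbf 1\le\mathbf 1+W^T\mu\le\tfrac32\mathbf 1\qquad\text{for each }\mu\in[0,2]^N.\tag{3.6}$$

**(a)** By (3.1) and (3.3) we have $\sum_{t\ge1}\|z_t\|_1\le g_0$, so $z_n\to0$. Since $\mu_n$ is bounded and $g_n\ge0$, the right-hand side of (3.5) has upper limit at most $0$. All terms on the left are nonnegative, so they all vanish.

By (3.6), $\mu_t+\nu_t$ is positive in every coordinate. Thus in each coordinate one of the nonnegative vectors $s_t$ and $z_{t+1}$ vanishes. This says that $z_{t+1}=(Wz_t)_+$.

**(b)** Define $z_{t+1}=(Wz_t)_+$, so that $\|z_t\|_1\le4^{-t}\|z_0\|_1$. Let $\Delta_t$ be the diagonal matrix with entry $1$ where $Wz_t$ is positive and $0$ elsewhere. By (3.6), the map

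$$(\mu_t)_{t\ge0}\mapsto\big(\Delta_t(\mathbf 1+W^T\mu_{t+1})\big)_{t\ge0}$$

sends the set of sequences in $[0,2]^N$ into itself. It is a contraction in the supremum norm. Its fixed point satisfies (3.2), and also $\langle\mu_t,s_t\rangle=\langle\nu_t,z_{t+1}\rangle=0$.

Define $g_t$ by the equations in (3.3) and (3.4). Then (3.5) gives $g_n=\langle\mu_n,Wz_n\rangle$. This number is nonnegative because $\mu_n$ is supported where $Wz_n$ is positive, and it is at most $\frac12\|z_0\|_1$. □

**Lemma 3.2.** *Given a counter machine, there are a rational square matrix $W$ with columns of $1$-norm at most $1/4$ and an integer $\theta\ge1$ with the following property. Let $z_0$ be the first unit vector, let $z_{t+1}=(Wz_t)_+$, and let $j_t$ be the state of the machine at time $t$. Then, for each state $j$,*

$$z_{t,j}=\theta^{-t}\ \text{ if }j=j_t,\qquad z_{t,j}=0\ \text{ otherwise}.\tag{3.7}$$

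*Proof.* Encode a configuration by $z=(e,c,f)$. Here $e$ is the unit vector of the current state, $c$ is the vector of counters, and $f_j=(e_j-c_{\kappa(j)})_+$ for each test state $j$. Thus $f_j=1$ if the current state is $j$ and its counter is zero, and $f_j=0$ otherwise. The initial configuration is encoded by the first unit vector.

Writing $\varepsilon_i$ for unit vectors, the next configuration has

$$e'=\sum_{j\text{ increment}}e_j\varepsilon_{j^+}+\sum_{j\text{ test}}\big((e_j-f_j)\varepsilon_{j^+}+f_j\varepsilon_{j^0}\big),$$

$$c'=c+\sum_{j\text{ increment}}e_j\varepsilon_{\kappa(j)}-\sum_{j\text{ test}}(e_j-f_j)\varepsilon_{\kappa(j)}.$$

These vectors are nonnegative and linear in $z$, and $f'_j=(e'_j-c'_{\kappa(j)})_+$. Hence $z'=(W_0z)_+$ for an integer matrix $W_0$. Take $W=W_0/\theta$ with $\theta$ large, and use positive homogeneity. □

**Theorem 3.1.** *For a set $S\subseteq\mathbb R^k$ the following statements are equivalent.*

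**(i)** *$S$ is bounded and is the solution set of a computable system.*

**(ii)** *There are $l\ge k$ and a nonempty rational polytope $\Pi\subseteq\mathbb R^l\times\mathbb R^l$ such that $S=\{v\in\mathbb R^k:(v,0)\in V(\Pi)\}$.*

*Proof.* **(ii)**⇒**(i)**. The points $v$ for which a path of length $n$ starts at $(v,0)$ form a rational polytope $S_n$. Its inequalities can be computed by Fourier–Motzkin elimination. By (2.1), $S=\bigcap_nS_n$.

**(i)**⇒**(ii)**. Choose an integer $R\ge2$ with $S\subseteq[-R,R]^k$.

*Step 1: a machine that tests the inequalities.* Consider a register $(v,o,\alpha)\in\mathbb R^k\times\mathbb R\times\mathbb R$ with initial content $(v,1,0)$, and the commands

$$\text{add }\pm v_i\text{ to }\alpha,\qquad\text{add }\pm o\text{ to }\alpha,\qquad\text{check}.$$

The command "check" requires $\alpha\le0$ and resets $\alpha$ to $0$. An inequality $\langle a,v\rangle\le\beta$ is tested by adding until $\alpha=\langle a,v\rangle-\beta$ and then checking. Testing the given inequalities in turn is a computable sequence of commands, so some counter machine prints it.

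Let $E_j$ be the linear map performed on the register by the command of state $j$, or the identity if $j$ carries no command. The contents of the register are then

$$\bar w_0=(v,1,0),\qquad\bar w_{t+1}=E_{j_t}\bar w_t .$$

We have $v\in S$ if and only if the last coordinate of $\bar w_t$ is nonpositive whenever $j_t$ carries "check". Moreover, $\|\bar w_t\|_\infty\le2^tR$ when $\|v\|_\infty\le R$.

*Step 2: a linear system that runs the machine.* Take $W,\theta,z_0$ from Lemma 3.2. To (3.1)–(3.4) add one variable $w_t^j\in\mathbb R^{k+2}$ for each time $t$ and state $j$, subject to

$$\|w_t^j\|_\infty\le Rz_{t,j},\qquad\sum_jw_{t+1}^j=\frac1{2\theta}\sum_jE_jw_t^j,\tag{3.8}$$

$$\text{the last coordinate of }w_t^j\text{ is nonpositive if }j\text{ carries “check”},\tag{3.9}$$

$$\sum_jw_0^j=(v,1,0).\tag{3.10}$$

Also require every coordinate of $\chi_t=(z_t,\mu_t,g_t,(w_t^j)_j)$ to lie in $[-R,R]$. We claim that this system is solvable if and only if $v\in S$.

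In any solution, (3.7) holds by Lemma 3.1 **(a)**. Hence (3.8) and (3.10) force

$$w_t^j=0\quad(j\ne j_t),\qquad w_t^{j_t}=(2\theta)^{-t}\bar w_t.\tag{3.11}$$

Then (3.9) gives $v\in S$. Conversely, if $v\in S$, the solution in Lemma 3.1 **(b)** together with (3.11) satisfies all the constraints. This proves the claim.

*Step 3: a single polytope.* Let $\pi\chi$ denote the first $k$ coordinates of $\sum_jw^j$. Since $z_0$ is a constant, (3.4) is linear in $\chi_0$. The system of Step 2 therefore has the form

$$\chi_0\in\Xi,\qquad\pi\chi_0=v,\qquad(\chi_t,\chi_{t+1})\in\Pi_1\quad(t\ge0),$$

where $\Xi$ and $\Pi_1$ are nonempty rational polytopes independent of $v$ and $t$. Let $\Pi$ be the convex hull of the two polytopes

$$\Pi'=\{((\pi\chi,0,0),(0,1,\chi)):\chi\in\Xi\},$$

$$\Pi''=\{((0,1,\chi),(0,1,\chi')):(\chi,\chi')\in\Pi_1\},$$

where the middle entry of each triple is a scalar. For a point of $\Pi$, the middle entry of the first triple is the weight given to $\Pi''$. A path starting at $(v,0,0)$ thus takes its first step in $\Pi'$ and all later steps in $\Pi''$. Such an infinite path exists exactly when the system of Step 2 is solvable. □

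**Corollary 3.1.** *Let $\mathcal M$ be a recursively enumerable, non-recursive set of positive integers. There is a rational polytope $\Pi$ such that, for every positive integer $M$,*

$$(1/M,\,1/M^2,\,0,\dots,0)\in V(\Pi)\iff M\notin\mathcal M.$$

*In particular, membership of a rational point in this one viability kernel is undecidable.*

*Proof.* Let $S$ be the set of $v\in[0,1]^2$ satisfying

$$v_2-\frac{2v_1}{N}+\frac1{N^2}\ge\Big(\frac1N-\frac1{N+1}\Big)^2\qquad\text{for all }N\in\mathcal M.$$

After clearing denominators this is a computable system. At $v=(1/M,1/M^2)$ the left-hand side equals $(1/M-1/N)^2$, so the inequality holds if and only if $M\ne N$. Apply Theorem 3.1. □

**Remark 3.1.** The case $k=1$ shows that every limit of a computable decreasing sequence of rationals is the optimal value $\max\{v:(v,0)\in V(\Pi)\}$ of an infinite-horizon linear program with rational, time-invariant constraints. Such a limit need not be a computable number.

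## 4 Linear regularity, the SECQ and the strong CHIP

Let $\Pi\subseteq\mathbb R^l\times\mathbb R^l$ be a polytope with vertices $(\xi^i,\eta^i)$, $i=1,\dots,m$, and let $\xi\in\mathbb R^l$. Put $d=l+1$, and write $\hat\zeta=(\zeta,1)$ for $\zeta\in\mathbb R^l$. Let $\omega$ be the last unit vector of $\mathbb R^d$, so that $\langle\hat\zeta,\omega\rangle=1$ for all $\zeta$. Let $\varrho$ be the largest $1$-norm of the vectors $\hat\xi^i,\hat\eta^i$. Define

$$(Ax)_*=-\langle\hat\xi,x_0\rangle,\qquad(Ax)_{t,i}=\langle\hat\xi^i,x_t\rangle-\tfrac12\langle\hat\eta^i,x_{t+1}\rangle.\tag{4.1}$$

The system $Ax\le0$ has the form (1.1) with $r=\hat\xi$, and its matrices $P,Q$ depend only on $\Pi$. Let $D,K\subseteq X$ be as in section 1, and let $C=K\cap D$. The *finite section* $A_n$ consists of the row $*$ and the rows with $t<n$, acting on $x_0,\dots,x_n$.

The sequence with $x_t=3^t\omega$ for $t\le n$ and $x_t=0$ for $t>n$ satisfies $A_nx<0$. Hence every finite subsystem has an interior point, whatever $\xi$ is.

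**Lemma 4.1.** *Suppose that $\xi\notin V(\Pi)$. Then there are $n_0$ and $\gamma$ such that the following statements hold.*

**(a)** *There is $\bar x\in K$ with $(A\bar x)_*\le-1$ and $\bar x_t=0$ for $t>n_0$.*

**(b)** *For every nonnegative family $\rho=(\rho_*,\rho_{t,i})$ in $\ell_p$ (in $c_0$ if $X=c_0$), there is $u\in X$ with $Au\le-\rho$ and $\|u\|_p\le\gamma\|\rho\|_p$. If $n\ge n_0$ and $\rho_{t,i}=0$ for $t>n$, then $u_t=0$ for $t>n$.*

*Proof.* **(a)** By (2.1), there is $n_0$ such that no path $\xi_0,\dots,\xi_{n_0+1}$ starts at $\xi$. Suppose that $\bar x$ does not exist. By Farkas' lemma there are $\lambda_{t,i}\ge0$, for $0\le t\le n_0$, such that

$$\sum_i\lambda_{0,i}\hat\xi^i=\hat\xi,\qquad\sum_i\lambda_{t,i}\hat\xi^i=\tfrac12\sum_i\lambda_{t-1,i}\hat\eta^i\quad(1\le t\le n_0).$$

The last coordinates give $\sum_i\lambda_{t,i}=2^{-t}$. Hence the points $2^t\sum_i\lambda_{t,i}(\xi^i,\eta^i)$ lie in $\Pi$. By the displayed equations they are the consecutive steps of a path starting at $\xi$, which is a contradiction.

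**(b)** Put $\bar\rho_t=\max_i\rho_{t,i}$ and $\varphi_t=\sum_{s\ge t}2^{t-s}\bar\rho_s$. Then $\varphi_t-\frac12\varphi_{t+1}=\bar\rho_t$ and $\|\varphi\|_p\le2\|\rho\|_p$. Also $\varphi_t\to0$ if $\bar\rho_t\to0$. Define

$$u_t=-\varphi_t\omega+(\rho_*+\varphi_0)\bar x_t.$$

Then $(Au)_{t,i}\le-\bar\rho_t$ and $(Au)_*\le\varphi_0-(\rho_*+\varphi_0)=-\rho_*$. The norm estimate holds with $\gamma=2+3\|\bar x\|_1$, and the assertion on supports is clear. □

**Theorem 4.1.** *The following statements are equivalent.*

**(i)** *$\xi\notin V(\Pi)$.*

**(ii)** *Some bounded sequence $x$ satisfies $Ax\le-\mathbf 1$.*

**(iii)** *$\sup_nH_p(A_n)<\infty$.*

**(iv)** *$\{K,D\}$ is linearly regular.*

**(v)** *$\{K,D\}$ satisfies the SECQ.*

**(vi)** *$\{K,D\}$ has the strong CHIP.*

*If $X$ is $c_0$ or $\ell_\infty$, they are equivalent to*

**(vii)** *the system of all half-spaces given by the rows of $A$ is linearly regular.*

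*If $1<p<\infty$ and $1/p+1/q=1$, they are equivalent to*

**(viii)** *the cone $\{A^T\lambda:\lambda\in\ell_q,\ \lambda\ge0\}$ is closed in $\ell_q$.*

*When **(i)** fails, $H_p(A_n)\ge2^n/\varrho$ for all $n$, and there is a bounded sequence of points $x^n\in K$ with $d_D(x^n)\le2^{-n}$ and $d_C(x^n)\ge1/\varrho$.*

*Proof.* Suppose first that **(i)** holds. Lemma 4.1 **(b)** with $\rho=\mathbf 1$ gives **(ii)**.

Given $x$ and $b$, take $\rho=(A_nx-b)_+$, extended by zero. The first $n+1$ blocks of $x+u$ then solve $A_nx'\le b$. Hence $H_p(A_n)\le\gamma$, which is **(iii)**.

Taking $\rho=(Ax)_+$ gives $d_C(x)\le\gamma\|(Ax)_+\|_p$. This yields **(vii)**, because the rows of $A$ have bounded $1$-norms.

For **(iv)**, let $x\in X$ and $x'\in K$, and let $\delta$ be the positive part of $(Ax')_*$. Then

$$x'+\delta\bar x\in C,\qquad\delta\le\|\hat\xi\|_1\big(\|x-x'\|_p+d_D(x)\big).$$

Taking the infimum over $x'$ proves **(iv)**. Statements **(v)** and **(vi)** follow by Proposition 2.1.

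For **(viii)**, let $\lambda\ge0$ be in $\ell_q$ and $\rho\ge0$ in $\ell_p$. With $u$ as in Lemma 4.1,

$$\langle\lambda,\rho\rangle\le-\langle A^T\lambda,u\rangle\le\gamma\|A^T\lambda\|_q\|\rho\|_p .$$

Thus $\|\lambda\|_q\le\gamma\|A^T\lambda\|_q$, and the cone is closed by weak compactness.

Now suppose that $\xi\in V(\Pi)$. We show that all the other statements fail. Let $\xi_0=\xi,\xi_1,\dots$ be an infinite path. Then $\|\hat\xi_t\|_1\le\varrho$ for all $t$. Each $(\xi_t,\xi_{t+1})$ is a convex combination of vertices, so

$$(Ax)_{t,i}\le0\ \text{ for all }i\quad\Longrightarrow\quad\langle\hat\xi_{t+1},x_{t+1}\rangle\ge2\langle\hat\xi_t,x_t\rangle.\tag{4.2}$$

If $x$ is bounded and $Ax\le0$, the numbers $\langle\hat\xi_t,x_t\rangle$ are nonnegative and bounded, and they at least double at each step. Therefore

$$\langle\hat\xi_t,x_t\rangle=0\qquad\text{for all }t.\tag{4.3}$$

In particular, **(ii)** fails.

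Consider $A_nx\le b$, where $b_*=-1$ and the other entries of $b$ are zero. This system is solved by $x_t=2^t\omega$, and the origin has residual $1$. By (4.2), every solution has $\langle\hat\xi_n,x_n\rangle\ge2^n$. Hence $H_p(A_n)\ge2^n/\varrho$, and **(iii)** fails.

Next define $x^n\in X$ by

$$x^n_t=-2^{t-n}\omega\quad(t\le n),\qquad x^n_t=0\quad(t>n).$$

Then $\|x^n\|_p\le2$ and $x^n\in K$. Also $(Ax^n)_*=2^{-n}$, so $d_D(x^n)\le2^{-n}$. On the other hand, $\langle\hat\xi_n,x^n_n\rangle=-1$, and (4.3) gives $d_C(x^n)\ge1/\varrho$. Thus **(iv)** and **(vii)** fail.

Finally, define $y\in X^*$ by

$$\langle y,x\rangle=-\sum_{t\ge0}(2/3)^t\langle\hat\xi_t,x_t\rangle .$$

By (4.3), $y\in N_C(0)$. Moreover, $\langle y,x^n\rangle\ge(2/3)^n$. However, every $y'\in N_K(0)+N_D(0)$ satisfies

$$\langle y',x^n\rangle\le\lambda_*(Ax^n)_*=\lambda_*2^{-n}\qquad\text{for all }n,$$

with some $\lambda_*\ge0$. So $y\notin N_K(0)+N_D(0)$ and **(vi)** fails. By Proposition 2.1, **(v)** fails as well.

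The cone in **(viii)** is contained in $N_K(0)+N_D(0)$, so it does not contain $y$. Its closure is $N_C(0)$ by the bipolar theorem, so it is not closed. □

Theorems 3.1 and 4.1 together determine which sets of initial inequalities can be the irregular ones.

**Corollary 4.1.** *Let $S\subseteq\mathbb R^k$ be the bounded solution set of a computable system. There are integer matrices $P,Q$ such that, for every $v\in\mathbb R^k$, each of the properties **(ii)**–**(viii)** holds for (1.1) with $r=(v,0,\dots,0,1)$ if and only if $v\notin S$.*

*Proof.* Take $\Pi$ from Theorem 3.1 and $\xi=(v,0)$. Multiplying the rows of $P,Q$ by a common denominator affects none of the properties. □

*Proof of Theorem 1.2.* Take $\Pi$ and $\mathcal M$ from Corollary 3.1, and apply Theorem 4.1 with $\xi=(1/M,1/M^2,0,\dots,0)$. Clear the denominators of $P,Q$ and multiply the initial inequality by $M^2$. □

**Corollary 4.2.** *The following statements are true.*

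**(a)** *For the matrices $A_n$ built from $\Pi$ and $M$ in the preceding proof, no computable function $F$ satisfies $\sup_nH_\infty(A_n)\le F(M)$ for all $M\in\mathcal M$.*

**(b)** *Fix $1\le p\le\infty$. Given integer matrices $B_{-1},B_0,B_1$ of equal size, put $B_j=0$ for $|j|>1$ and $T_n=(B_{s-t})_{0\le t,s\le n}$. It is undecidable whether $\sup_nH_p(T_n)<\infty$.*

*Proof.* **(a)** Given such an $F$, choose $n$ with $2^n/\varrho>F(M)$. By Theorem 4.1, $M\in\mathcal M$ if and only if $H_\infty(A_n)\le F(M)$. This inequality is decidable by Proposition 2.2, which is a contradiction.

**(b)** Introduce scalar variables $\tau_t$. Let block row $t$ of $T_n$ consist of the rows $(Ax)_{t,i}$ and the row $-\langle\hat\xi,x_t\rangle-\tau_{t-1}$, where variables with index outside $\{0,\dots,n\}$ are set to zero. After clearing denominators this matrix has the required form. It contains the rows of $A_n$, so its Hoffman constants are unbounded when $M\notin\mathcal M$.

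Let $M\in\mathcal M$ and $n\ge n_0$. Let $\rho_{t,i}$ and $\rho'_t$ be nonnegative residuals for the two kinds of rows. Apply Lemma 4.1 **(b)** with $\rho_*=\rho'_0$, and put

$$\tau_{t-1}=\rho'_t-\langle\hat\xi,u_t\rangle\quad(1\le t\le n),\qquad\tau_n=0.$$

Adding $(u,\tau)$ removes all the residuals. Its norm is at most a constant, independent of $n$, times the norm of the residuals. Hence the Hoffman constants are bounded. □

**Remark 4.1.** Let $X=c_0$. Take the one-point compactification of the index set of the half-spaces, and assign the set $X$ to the new point. The resulting family is lower semicontinuous, since $d_{C_i}(x)\to0$ at infinity for each $x$. With base set $X$ it satisfies condition **(b)** of Theorem 1.1, and condition **(c)** for every $m$. Only finite dimensionality is missing.

For this family of single half-spaces, the finite sums in Definition 2.1 make the SECQ and the strong CHIP fail for every $\xi$. Indeed, $N_C(0)$ contains functionals of infinite support, such as $\sum_t4^{-t}(A\,\cdot\,)_{t,1}$. This is why those two properties are stated for the pair $\{K,D\}$. Statement **(viii)** is the version with series of multipliers.

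## 5 Doubly periodic systems

Without the initial inequality, the system (4.1) has the constant strict solution $x_t=-\omega$. We do not know whether boundedness of Hoffman constants is decidable for general time-invariant systems on the line with no initial or boundary rows. In the plane it is not.

A matrix $A$ is *doubly periodic* if its columns are indexed by $\mathbb Z^2\times\{1,\dots,d\}$ and its rows are the translates of finitely many finitely supported vectors. Put $H(A)=\sup_JH_\infty(A_J)$, where $J$ runs over the finite sets of rows.

Let $\Gamma$ be a translation-invariant directed graph on $\mathbb Z^2\times\{1,\dots,d\}$, without loops and with out-degrees at most $\Delta$. Let $A^\Gamma$ have, for each vertex $u$, the three rows

$$x_u,\qquad-x_u,\qquad x_u-2\sum_{u\to w}x_w.\tag{5.1}$$

Call a directed path *good* if its vertices induce a subgraph with no directed cycle.

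**Lemma 5.1.** *$H(A^\Gamma)<\infty$ if and only if the good paths have bounded length.*

*Proof.* We use Proposition 2.2. Let $u_1\to\dots\to u_n$ be a good path. Let $J$ consist of the third rows at its vertices, together with the first rows at their out-neighbours off the path. Since there is no cycle, the system $A^\Gamma_Jx<0$ can be solved one vertex at a time.

For the same reason, every $h$ with $A^\Gamma_Jh\le-\mathbf 1$ is at most $-1$ at all the vertices involved. It follows that $h_{u_i}\le2h_{u_{i+1}}$, so $\|h\|_\infty\ge2^{n-1}$. Long good paths therefore give $H(A^\Gamma)=\infty$.

Conversely, suppose that good paths have at most $n_0$ vertices. Let $J$ be finite and let $A^\Gamma_Jx<0$. Denote by $U$, $L$ and $T$ the sets of vertices whose first, second and third rows, respectively, belong to $J$.

Let $Z$ be the smallest set that contains $U$ and contains every $u\in T$ whose out-neighbours all lie in $Z$. By induction $x<0$ on $Z$, so $L\cap Z=\emptyset$. Let $T'\subseteq Z$ be the set of those $u\in T$ whose out-neighbours all lie in $Z$. If $u\in T'$ and $u\to w$, then $x_u<2x_w<x_w$. Hence $T'$ contains no cycle, and every path in $T'$ is good.

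For $u\in T'$ let $\ell(u)\le n_0$ be the largest number of vertices of a path in $T'$ starting at $u$. Put $\ell(u)=0$ on $Z\setminus T'$. With $a=2\Delta+1$, define

$$h_u=-a^{\ell(u)}\quad(u\in Z),\qquad h_u=a^{n_0+1}\quad(u\notin Z).$$

The rows of $J$ take the following values at $h$.

- The first and second rows take values at most $-1$.
- For $u\in T'$, the third row is at most $-a^{\ell(u)}+2\Delta a^{\ell(u)-1}\le-1$.
- For $u\in T\setminus T'$, some out-neighbour lies outside $Z$. The third row is then at most $a^{n_0+1}-2a^{n_0+1}+2\Delta a^{n_0}\le-1$.

Thus $H(A^\Gamma)\le a^{n_0+1}$. □

We need two known results on tilings. The first is Berger's theorem [5]: it is undecidable whether a finite set of Wang tiles can tile the plane. The second is Kari's construction of plane-filling directed tiles ([15]; see also [16]).

**Proposition 5.1** (Kari)**.** *There are a finite set $\Sigma_0$, a map $\delta$ from $\Sigma_0$ to the four unit vectors of $\mathbb Z^2$, and a set of admissible patterns on a finite neighbourhood $\Omega$ of the origin, with the following properties. Call $c:\mathbb Z^2\to\Sigma_0$ valid at $t$ if its pattern on $t+\Omega$ is admissible.*

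**(a)** *Some configuration is valid everywhere.*

**(b)** *If a configuration $c$ is valid at every point of an infinite sequence with $t_{i+1}=t_i+\delta(c(t_i))$, then this sequence covers arbitrarily large squares.*

**Theorem 5.1.** *It is undecidable whether $H(A)<\infty$ for a doubly periodic matrix $A$ with entries in $\{0,1,-1,-2\}$. This remains true for matrices for which the system $Ax\le0$ is linearly regular in $\ell_\infty$ with constant $1$.*

*Proof.* Let $\mathcal T$ be a finite set of Wang tiles. We may assume that $\Omega$ contains the four neighbours of the origin. Call a pattern on $\Omega$ over the alphabet $\Sigma_0\times\mathcal T$ *allowed* if its first layer is admissible and its central Wang tile matches its four neighbours. If no pattern is allowed, then $\mathcal T$ does not tile the plane, so we may disregard this case.

The vertices of $\Gamma$ are the pairs $(t,\phi)$, regarded as an allowed pattern $\phi$ placed at $t\in\mathbb Z^2$. There are two kinds of arcs.

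- Two vertices that assign different symbols to some cell are joined in both directions.
- There is an arc from $(t,\phi)$ to every vertex at position $t+\delta(\sigma)$, where $\sigma$ is the first-layer symbol at the centre of $\phi$.

Suppose that $\mathcal T$ tiles the plane. Superimpose a tiling on a configuration from Proposition 5.1 **(a)**, and follow the directions from the origin. By **(b)** the positions never repeat. The patterns seen at these positions are mutually consistent, so the only arcs among the corresponding vertices lead from each vertex to the next. Thus there are good paths of every length.

Conversely, suppose that good paths have unbounded length. The vertices of a good path are mutually consistent, since an inconsistent pair forms a cycle. They therefore extend to a configuration, and the path follows its directions through positions with allowed patterns.

By translation and compactness, some configuration has an infinite such sequence of positions. By **(b)** this sequence covers arbitrarily large squares, and the second layer tiles these squares correctly. By compactness again, $\mathcal T$ tiles the plane.

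Lemma 5.1 now shows that $H(A^\Gamma)<\infty$ if and only if $\mathcal T$ does not tile the plane, and Berger's theorem applies. Finally, the first two rows in (5.1) make $0$ the only solution of $A^\Gamma x\le0$, and they give linear regularity in $\ell_\infty$ with constant $1$. □
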